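\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Distal Interference in Every Norm:\\ A Sharp Limit for Model-Based Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continual learning requires a model to absorb new data without disturbing what it has stored elsewhere. A change that training causes at far-away inputs is called distal interference. Van Deventer and Bosman proved that a uniformly trainable model without distal interference is exponentially large, for the maximum norm and gradient descent. This study finds the sharp form of that limit for every norm and every update rule. Suppose that a model with $p$ parameters and $r$ outputs is trainable on $\Omega\subseteq\R^n$, and that training at $v$ has a first-order effect only inside $v+B$, where $B$ is any closed set. It is proved that
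\[
p\,\operatorname{vol}(B)\ \ge\ 2^n\, r\,\operatorname{vol}(\Omega).
\]
This is an inequality of Brunn--Minkowski type for the rank of a kernel, and it needs no symmetry, positivity or continuity. The constant $2^n$ is optimal for each norm separately. As the range of interference shrinks, explicit models attain the bound within a factor $O(n\log n)$ for one output, and within a factor tending to $1$ for many outputs. The packing argument used previously can lose an exponential factor, and the estimate through positive definite functions also falls short for some norms.
\end{abstract}

\section{Introduction}

A continual learner meets its training data one region at a time, and its parameters are shared between regions. An update made for one input can therefore alter the output at a distant one. \citet{vandeventer2024} named this effect \emph{distal interference} and proposed it as a mechanism behind catastrophic forgetting. Their main theorem concerns a scalar model on $[0,1]^n$ whose parameter gradients never vanish, and are orthogonal at inputs more than $\delta$ apart in the maximum norm. Such a model has at least $z^n$ parameters, where one can take $z=\lceil1/\delta\rceil$. They anticipated similar bounds for other norms, on the grounds that norms are equivalent.

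Their proof selects inputs that are pairwise far apart, so it is a \textbf{packing} argument. It is exact for the maximum norm because cubes tile space. For any other norm it gives, for small $\delta$, the ratio of the volume of the domain to the volume of a ball of diameter $\delta$, multiplied by the packing density of the ball. The density of Euclidean balls is at most $2^{-(0.599+o(1))n}$ \citep{kl1978}. A lookup table, on the other hand, comes from a \textbf{covering}, and coverings exceed the volume ratio only by a factor $O(n\log n)$ \citep{rogers1957}. The two arguments can thus be exponentially far apart.

The underlying quantities are known in graph theory as the dimension of an orthogonal representation \citep{lovasz1979} and the minrank \citep{haemers1979}. The closest earlier results reach the volume ratio in special geometries. \citet{barg2023} obtain its discrete analogue for storage codes when a perfect packing exists. For orthogonal representations on the binary Hamming cube, work of Samorodnitsky reaches it up to a factor $2^{o(n)}$ through the Lov\'asz theta function \citep[see][]{briet2017}. In $\R^n$, the same spectral method leads to Tur\'an's extremal problem for positive definite functions. It yields the volume ratio for gradient descent when the ball is Euclidean or tiles space \citep{siegel1935,arestov2002,kr2003}. The long-standing conjecture that would extend this to all norms is false: Gorbachev recently showed that it fails for the regular octagon \citep[see][]{brr2026}. The method also needs a positive semidefinite kernel, which a general optimiser does not provide.

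This study proves that the volume ratio is nevertheless a lower bound for every norm (Theorem~\ref{thm:main} and Corollary~\ref{cor:norm}). The theorem allows any update rule, any number of outputs, trainability on only part of the domain, and non-convex neighbourhoods. It contains the theorem of \citet{vandeventer2024}, and it extends to data manifolds (Corollary~\ref{cor:manifold}). A matching construction shows that the constant cannot be increased for any norm (Theorem~\ref{thm:sharp}).

The proof is algebraic. It builds two exponential sums that vanish to high order, so that their product vanishes to twice that order. This doubling is the source of the factor $2^n$. The approach is related to the method of multiplicities \citep{dkss2013}, the degree-halving argument of \citet{clp2017}, and the algebraic proof of the Brunn--Minkowski inequality due to Khovanskii and to \citet{teissier1979}. The interpolation step is an elementary instance of toric degeneration, as used by \citet{draisma2008} and \citet{dumitrescu2011}. A final constant is removed with the standard tensor power trick.

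\section{Preliminaries}
\label{sec:prelim}

Throughout, $|A|$ is the Lebesgue measure of a set $A$, and $\#X$ is the cardinality of a finite set $X$. A model is a function $f(\theta,x)\in\R^r$ of parameters $\theta\in\R^p$ and an input $x\in D\subseteq\R^n$, differentiable in $\theta$. One parameter vector is fixed, and $J(x)=\partial f(\theta,x)/\partial\theta$ denotes the $r\times p$ Jacobian there.

\begin{definition}[update rule]
An \textbf{update rule} assigns a $p\times r$ matrix $U(v)$ to each $v\in D$. Training at $v$ with error signal $g\in\R^r$ and learning rate $\eta$ replaces $\theta$ by $\theta-\eta\,U(v)g$. The \textbf{interference kernel} is the $r\times r$ matrix
\[
K(x,v):=J(x)\,U(v).
\]
\end{definition}

\begin{remark}
Gradient descent is the rule $U(v)=J(v)^{\top}$, for which $K$ is the neural tangent kernel \citep{jacot2018}. No relation between $U$ and $J$ is assumed in general. For one output, $U(v)$ may be any direction that an optimiser selects when shown $v$, with the help of momentum, projections or stored data.
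\end{remark}

\begin{definition}[trainability]
A model with an update rule is \textbf{trainable on} $\Omega\subseteq D$ if $K(v,v)$ is invertible for every $v\in\Omega$.
\end{definition}

\begin{definition}[locality]
Let $B\subseteq\R^n$ be closed. A model with an update rule is \textbf{$B$-local on} $\Omega$ if, for all $x,v\in\Omega$,
\[
x-v\notin B\implies K(x,v)=0.
\]
Given a norm and $\delta>0$, it is \textbf{$\delta$-local} if this holds for $B=\{h:\|h\|\le\delta\}$. The ball of \emph{diameter} $\delta$ is denoted by $C_\delta=\{h:\|h\|\le\delta/2\}$.
\end{definition}

\begin{remark}
For one output and gradient descent, $K(x,v)=\nabla_\theta f(x)\cdot\nabla_\theta f(v)$. A uniformly trainable, max-distal orthogonal model in the sense of \citet{vandeventer2024} is then one that is trainable and $\delta$-local on $D$, in the maximum norm, at every $\theta$. The lower bounds below need these properties at a single $\theta$.
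\end{remark}

\section{Learning Without Distal Interference}
\label{sec:learning}

This section relates locality to training and records what the two existing methods give. One training step at $v$ changes the output at $x$ by
\[
f(\theta-\eta U(v)g,\,x)-f(\theta,x)=-\eta\,K(x,v)\,g+o(\eta).
\]
Trainability therefore says that the output at $v$ can be corrected in any direction. Locality says that the correction has no first-order effect outside $v+B$.

\begin{remark}
Distal interference was originally defined as an integral over the distal points, so it is natural to ask only that, for each $v$, $K(x,v)=0$ for \emph{almost every} $x\in[0,1]^n\setminus(v+B)$. For measurable $J$ this changes none of the volume bounds. The complement of $v+B$ is open, so $J(x)U(v)=0$ at each distal $x\in(0,1)^n$ where $J$ is approximately continuous. By Theorem~\ref{thm:standard}(a), locality holds after deleting one null set, independent of $v$.
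\end{remark}

\paragraph{The packing bound.} Suppose the model is trainable and $\delta$-local on $\Omega$, and $u_1,\dots,u_N\in\Omega$ are pairwise more than $\delta$ apart. The matrix $(K(u_i,u_j))_{i,j}$ is block diagonal and invertible, and it factors through $\R^p$. Hence
\begin{equation}
\label{eq:packing}
p\ge rN.
\end{equation}
This is the argument of \citet{vandeventer2024}. On $[0,1]^n$, the largest possible $N$ is $(\Delta+o(1))/|C_\delta|$ as $\delta\to0$, where $\Delta\le1$ is the translative packing density of the ball.

\paragraph{The spectral bound.} Take one output, gradient descent, measurable $J$, $0<|\Omega|<\infty$, and a ball $B$. Let $\phi$ be the normalised gradient on $\Omega$ and zero elsewhere, and put
\[
\kappa(h)=|\Omega|^{-1}\int\big(\phi(x)\cdot\phi(x+h)\big)^2\,dx .
\]
This is a sum of autocorrelations, so it is continuous and positive definite. It is supported in $B$, and $\kappa(0)=1$. The $p\times p$ matrix $W=\int\phi\phi^\top dx$ has trace $|\Omega|$, so $\int\kappa=\operatorname{tr}(W^2)/|\Omega|\ge|\Omega|/p$. Consequently
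\begin{equation}
\label{eq:turan}
p\ge|\Omega|/\mathcal T(B),
\end{equation}
where the Tur\'an constant $\mathcal T(B)$ is the supremum of the integrals of continuous positive definite functions supported in $B$ with value $1$ at the origin. One always has $\mathcal T(B)\ge2^{-n}|B|$. Equality holds for Euclidean balls and for tiles. It fails for the regular octagon, even if only non-negative functions are admitted \citep{brr2026}.

\section{Limits of Model-Based Continual Learning}
\label{sec:limits}

The main theorem removes both the packing density and the Tur\'an constant. Its proof treats $J$ and $U$ as arbitrary matrix-valued functions, which need not even be measurable.

\begin{theorem}
\label{thm:main}
Let $\Omega\subseteq\R^n$ be measurable and $B\subseteq\R^n$ be closed. If a model with $p$ parameters and $r$ outputs is trainable and $B$-local on $\Omega$ under some update rule, then
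\[
p\,|B|\ \ge\ 2^n\,r\,|\Omega|.
\]
\end{theorem}

\begin{proof}
Assume $|\Omega|>0$. Replacing $\Omega$ by $\Omega\cap[-t,t]^n$ and $B$ by $B\cap[-2t,2t]^n$, and letting $t\to\infty$ afterwards, one may assume that $\Omega$ is bounded and $B$ is compact. Fix positive integers $m$ and $T$, and put $k=2T-1$.

\medskip\noindent\emph{Step 1: sampling on a lattice.}
The mean of $\#\{x\in\Z^n:x+s\in m\Omega\}$ over $s\in[0,1)^n$ is $m^n|\Omega|$. Choose $s$ so that the finite set $X=\{x\in\Z^n:x+s\in m\Omega\}$ satisfies
\begin{equation}
\label{eq:X}
\#X\ge m^n|\Omega|.
\end{equation}
For $x\in X$, write $J_x$ and $U_x$ for the values of $J$ and $U$ at $(x+s)/m$. Each $J_xU_x$ is invertible, and $J_xU_v=0$ unless $x-v$ belongs to the finite set $S=mB\cap\Z^n$. In particular $0\in S$.

Appendix~\ref{app:interp} describes a tiling of $\R^n$ by simplices called $k$-cells. Each has volume $k^n/n!$ and lies in a cube of side $k$. Let $\Sigma$ be the family of $k$-cells that meet $S$. They lie in $mB+[-k,k]^n$, so
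\begin{equation}
\label{eq:Sigma}
\#\Sigma\le\frac{n!\,m^n}{k^n}\,\Big|B+\big[-\tfrac km,\tfrac km\big]^n\Big|.
\end{equation}
Lemma~\ref{lem:interp} supplies points $\zeta_\sigma\in\R^n$, one for each $\sigma\in\Sigma$, with the following property. If all partial derivatives of order at most $k$ of a sum $\sum_{h\in S}c_he^{h\cdot\zeta}$ vanish at every $\zeta_\sigma$, then every $c_h$ is zero.

\medskip\noindent\emph{Step 2: counting dimensions.}
For families $a=(a_x)_{x\in X}$ and $b=(b_v)_{v\in X}$ of vectors in $\R^r$, define two functions from $\R^n$ to $\R^p$:
\[
F_a(\zeta)=\sum_{x\in X}e^{x\cdot\zeta}\,J_x^{\top}a_x,
\qquad
G_b(\zeta)=\sum_{v\in X}e^{-v\cdot\zeta}\,U_vb_v .
\]
By locality, their scalar product has all its frequencies in $S$:
\begin{equation}
\label{eq:product}
F_a(\zeta)\cdot G_b(\zeta)=\sum_{h\in S}c_he^{h\cdot\zeta},
\qquad
c_h=\sum_{x-v=h}a_x^{\top}J_xU_vb_v .
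\end{equation}
Let $V$ be the space of those $a$ for which all partial derivatives of $F_a$ of order at most $T-1$ vanish at every $\zeta_\sigma$. Define $V'$ in the same way from $G_b$. There are $\binom{T+n-1}{n}$ such derivatives, including the function itself, and each has $p$ components. Therefore
\begin{equation}
\label{eq:dim}
\dim V,\ \dim V'\ \ge\ r\,\#X-p\,\#\Sigma\binom{T+n-1}{n}.
\end{equation}

Let $a\in V$ and $b\in V'$. In the Leibniz expansion of a derivative of $F_a\cdot G_b$ of order at most $k=2T-1$, every term has a factor differentiated at most $T-1$ times. All these derivatives thus vanish at every $\zeta_\sigma$, and so all the coefficients in Equation~\eqref{eq:product} are zero. In particular,
\[
c_0=\sum_{x\in X}a_x^{\top}J_xU_xb_x=0 .
\]
By trainability, $c_0$ is a non-degenerate bilinear form in $(a,b)$ on a space of dimension $r\,\#X$. It vanishes on $V\times V'$, so $\dim V+\dim V'\le r\,\#X$. With Equation~\eqref{eq:dim}, this gives
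\begin{equation}
\label{eq:finite}
r\,\#X\le 2p\,\#\Sigma\binom{T+n-1}{n}.
\end{equation}

\medskip\noindent\emph{Step 3: passing to the limit.}
Substituting Equations~\eqref{eq:X} and~\eqref{eq:Sigma} into Equation~\eqref{eq:finite} yields
\[
r\,|\Omega|\le 2p\,\frac{T(T+1)\cdots(T+n-1)}{(2T-1)^n}\,\Big|B+\big[-\tfrac km,\tfrac km\big]^n\Big| .
\]
Let $m\to\infty$ with $T$ fixed. The last factor tends to $|B|$, because $B$ is compact. Then let $T\to\infty$, so that the fraction tends to $2^{-n}$. It follows that
\begin{equation}
\label{eq:weak}
2^n r\,|\Omega|\le 2\,p\,|B|.
\end{equation}

\medskip\noindent\emph{Step 4: removing the factor $2$.}
Equation~\eqref{eq:weak} has been proved for all $n$, $p$, $r$ and all matrix-valued functions that satisfy the hypotheses. For $N\ge1$, consider on $\Omega^N\subseteq\R^{nN}$ the Kronecker products
\[
J(x_1)\otimes\dots\otimes J(x_N),\qquad U(v_1)\otimes\dots\otimes U(v_N),
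\]
of sizes $r^N\times p^N$ and $p^N\times r^N$. Their product is $K(x_1,v_1)\otimes\dots\otimes K(x_N,v_N)$. It is invertible when $x_i=v_i$ for all $i$, and it is zero unless $(x_i-v_i)_i\in B^N$. Equation~\eqref{eq:weak} now gives
\[
\big(2^nr\,|\Omega|\big)^N\le2\,\big(p\,|B|\big)^N .
\]
Take $N$th roots and let $N\to\infty$.
\end{proof}

\begin{remark}
For $p=r=1$ and $J=U=1$, the theorem is the Brunn--Minkowski inequality $|A-A|\ge2^n|A|$ for compact $A$. It also contains the packing bound. Given the points in Equation~\eqref{eq:packing}, extend their values of $J$ and $U$ as constants to disjoint cubes $u_i+[0,\varepsilon]^n$, and take $B=[-\varepsilon,\varepsilon]^n$. The conclusion is $p\ge rN$, so the theorem of \citet{vandeventer2024} is a special case.
\end{remark}

On the unit cube, all displacements $x-v$ lie in $[-1,1]^n$, which has volume $2^n$. The theorem then has a simple reading: \textbf{the closure of the set of displacements at which a trainable model interferes fills at least a fraction $r/p$ of all possible displacements.} A model of polynomial size can therefore be local only for neighbourhoods that fill an inverse polynomial fraction. The min-distal neighbourhood $\{h:\min_i|h_i|\le\delta\}$ fills the fraction $1-(1-\delta)^n$ for $\delta\le1$, which is consistent with the small spline models of \citet{vandeventer2024}.

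\begin{corollary}[arbitrary norms]
\label{cor:norm}
For any norm and any update rule, a model that is trainable and $\delta$-local on a measurable set $\Omega$ has
\[
p\ge r\,|\Omega|/|C_\delta|.
\]
For $\Omega=[0,1]^n$ and the $\ell^q$ norm with $1\le q<\infty$, this is
\[
p\ \ge\ r\,\frac{\Gamma(1+n/q)}{\Gamma(1+1/q)^n}\,\delta^{-n}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $B=2C_\delta$. The $\ell^q$ unit ball has volume $2^n\Gamma(1+1/q)^n/\Gamma(1+n/q)$.
\end{proof}

For example, the $\ell^1$ norm requires $p\ge r\,n!\,\delta^{-n}$. For small $\delta$, the corollary exceeds the best packing bound by the factor $1/\Delta$, which is at least $2^{(0.599+o(1))n}$ in the Euclidean case. Read in the other direction, it limits plasticity: a $\delta$-local model with $p$ parameters can be trainable only on a set of volume at most $p\,|C_\delta|/r$.

Data often occupy a lower-dimensional subset of the input space. The bound then holds with the intrinsic dimension and volume. Let $\mathcal H^d$ be the Hausdorff measure defined from the sums $\sum_i(\operatorname{diam}A_i)^d$ in the given norm, with no normalising constant.

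\begin{corollary}[data manifolds]
\label{cor:manifold}
Let $M$ be a compact $C^1$ submanifold of dimension $d\ge1$ in $(\R^n,\|\cdot\|)$. For each $\delta$, suppose that some model with $r$ outputs and $p(\delta)$ parameters is trainable and $\delta$-local on $M$. Then
\[
\liminf_{\delta\to0}\ \delta^{d}\,p(\delta)\ \ge\ r\,\mathcal H^d(M).
\]
\end{corollary}

\begin{proof}
Fix $\gamma>1$. If $\psi$ is a local $C^1$ parametrisation of $M$, and $\R^d$ is given the norm $y\mapsto\|D\psi(0)y\|$, then $\psi$ and its inverse are $\gamma$-Lipschitz on small neighbourhoods of $0$ and $\psi(0)$. Finitely many such charts cover $M$. By inner regularity, there are finitely many disjoint compact sets $M_i=\psi_i(\Omega_i)$, each inside one chart, with $\sum_i\mathcal H^d(M_i)\ge\gamma^{-1}\mathcal H^d(M)$.

Take $\delta$ smaller than all the distances between these sets, so that $K$ vanishes between different pieces. Let $p_i$ be the rank of $K$ on $M_i\times M_i$, regarded as a matrix with infinitely many rows and columns. Ranks add over diagonal blocks, so $\sum_ip_i\le p(\delta)$. Choosing a basis of its column space factors the $i$th block through $\R^{p_i}$. Its pull-back to $\Omega_i$ is $\gamma\delta B_i$-local, where $B_i$ is the unit ball of the chart norm. Theorem~\ref{thm:main}, Theorem~\ref{thm:standard}(b) and the Lipschitz bound give
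\[
p_i(\gamma\delta)^d\ \ge\ r\,\frac{2^d|\Omega_i|}{|B_i|}\ \ge\ r\,\gamma^{-d}\,\mathcal H^d(M_i).
\]
Summing gives $\delta^dp(\delta)\ge\gamma^{-2d-1}r\,\mathcal H^d(M)$ for all small $\delta$. Let $\gamma\to1$.
\end{proof}

\section{Distal Orthogonal Models of Near-Minimal Size}
\label{sec:models}

This section shows that Corollary~\ref{cor:norm} has the right constant. For any norm on $D=[0,1]^n$, it constructs models that have three properties under plain gradient descent:
\begin{enumerate}
\item \textbf{Uniform trainability} at every input and parameter vector.
\item \textbf{Distal orthogonality} in the chosen norm.
\item \textbf{Near-minimal size} for small $\delta$.
\end{enumerate}
The geometric ingredient is an economical multiple covering, obtained by the method of \citet{rogers1957}; see also \citet{naszodi2018}.

\subsection{Covering Models}

\begin{definition}[covering model]
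A list of centres $c_1,\dots,c_p\in\R^n$, with repetitions allowed, is an \textbf{$r$-fold cover} if every $x\in D$ satisfies $\|x-c_j\|<\delta/2$ for at least $r$ indices $j$. The associated \textbf{covering model} is
\[
f(\theta,x)=\sum_{j=1}^p\theta_j\,\beta(x-c_j)\,e_j,
\]
where $\beta(h)=\max\{0,\,1-2\|h\|/\delta\}$ and $e_j=(1,j,\dots,j^{r-1})^{\top}$.
\end{definition}

\begin{proposition}[trainability and distal orthogonality]
\label{prop:model}
Under gradient descent, a covering model is trainable and $\delta$-local on $D$ at every $\theta$.
\end{proposition}

\begin{proof}
The kernel does not depend on $\theta$:
\[
K(x,v)=\sum_{j=1}^p\beta(x-c_j)\,\beta(v-c_j)\,e_je_j^{\top}.
\]
If $\|x-v\|>\delta$, no centre is within $\delta/2$ of both points, so every term is zero. If $x=v$, at least $r$ terms have positive weight. Any $r$ of the vectors $e_j$ form an invertible Vandermonde matrix, so $K(v,v)$ is positive definite.
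\end{proof}

\subsection{Optimality of the Constant}

Let $P(r,\delta)$ be the least number of parameters of a model with $r$ outputs that is trainable and $\delta$-local on $D$. The next theorem holds whether all update rules are allowed or only gradient descent.

\begin{theorem}
\label{thm:sharp}
For every norm on $\R^n$, every $r\ge1$, every $\delta>0$ and every $0<\varepsilon\le1/2$,
\[
1\ \le\ \frac{P(r,\delta)\,|C_\delta|}{r}\ \le\ |D+C_\delta|\left(1+5\varepsilon+\frac{6n}{\varepsilon r}\ln\frac{2n}{\varepsilon}\right).
\]
In particular, the middle ratio is always at most $15\,n\ln(4n)\,|D+C_\delta|$. For each fixed norm, it tends to $1$ as $\delta\to0$ and $r\to\infty$.
\end{theorem}

\begin{proof}
The lower bound is Corollary~\ref{cor:norm}. The upper bound follows from Proposition~\ref{prop:model} and Lemma~\ref{lem:cover} in Appendix~\ref{app:cover}. For $\varepsilon=1/2$, the bracket is at most $7/2+12n\ln(4n)\le15n\ln(4n)$. Finally, $|D+C_\delta|\to1$ as $\delta\to0$. The upper limit of the ratio is thus at most $1+5\varepsilon$ for every $\varepsilon$.
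\end{proof}

\begin{remark}
For the $\ell^q$ norms, $|D+C_\delta|\le(1+\delta)^n$. The formula in Corollary~\ref{cor:norm} is then asymptotically exact in growing dimension too, provided $n\delta\to0$ and $r/(n\ln 2n)\to\infty$.
\end{remark}

\section{Conclusions}

The cost of avoiding distal interference was known exactly for the maximum norm, where packing and covering coincide. This study has shown that the same volume law governs every norm. Each output costs at least one parameter per volume of a ball of diameter $\delta$, however poorly such balls pack. The law follows from a rank inequality that holds for all closed neighbourhoods.

The lower bound allows every update rule, while the matching models use gradient descent. Preconditioning, projection and rehearsal therefore cannot bring the parameter count below the volume ratio, as long as all distal outputs must be preserved to first order.

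The results concern exact first-order locality, and make no claim about small non-zero interference or large non-linear steps. For a single output, a factor $O(n\log n)$ separates the two bounds at small $\delta$. For large $\delta$, the boundary factor $|D+C_\delta|$ also matters. Determining these remaining factors is an open problem.

\appendix

\section{Fundamental Definitions and Theorems}

The following standard facts are used outside the proof of Theorem~\ref{thm:main}. Part (a) is in \citet{evans1992}, part (b) is due to \citet{busemann1947}, and part (c) is the Chernoff bound for a Poisson variable.

\begin{theorem}
\label{thm:standard}
\leavevmode
\begin{enumerate}
\item[(a)] A measurable function on $\R^n$ with values in a finite-dimensional space is approximately continuous almost everywhere. That is, for almost every $x$, the preimage of each neighbourhood of its value at $x$ has density $1$ at $x$.
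\item[(b)] If $\R^d$ carries a norm with unit ball $B_0$, then $\mathcal H^d(A)=2^d|A|/|B_0|$ for every Borel set $A$.
\item[(c)] If $Z$ is Poisson with mean $\mu>0$ and $t\ge0$, then $\Pr(Z\le\mu-t)\le\exp(-t^2/(2\mu))$.
\end{enumerate}
\end{theorem}

\section{Exponential Sums are Determined by One Point per Cell}
\label{app:interp}

This appendix proves the interpolation lemma used in Theorem~\ref{thm:main}. It relies on the triangulation of \citet{freudenthal1942} and on the usual Lagrange basis of a simplex.

\begin{definition}[$k$-cell]
Let $k\ge1$ be an integer, $u\in\Z^n$, and $\pi$ a permutation of $\{1,\dots,n\}$. For $h\in\R^n$, put $y=h-ku$ and
\[
\lambda_0(h)=k-y_{\pi(1)},\qquad
\lambda_i(h)=y_{\pi(i)}-y_{\pi(i+1)}\quad(1\le i<n),\qquad
\lambda_n(h)=y_{\pi(n)} .
\]
The simplex $\sigma=\{h:\lambda_i(h)\ge0\text{ for all }i\}$ is a \textbf{$k$-cell}, and $\lambda_0,\dots,\lambda_n$ are its \textbf{coordinates}.
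\end{definition}

\begin{remark}
For fixed $u$, the $n!$ cells divide the cube $ku+[0,k]^n$ according to the order of the entries of $y$. The cells therefore cover $\R^n$, have disjoint interiors, and have volume $k^n/n!$. The coordinates of a cell sum to $k$, determine $h$, and are integers on $\Z^n$.
\end{remark}

\begin{lemma}
\label{lem:lagrange}
Let $\sigma$ be a $k$-cell and $h^*\in\sigma\cap\Z^n$. There is a polynomial $Q_{\sigma,h^*}$ of degree at most $k$ that equals $1$ at $h^*$ and $0$ at all other points of $\sigma\cap\Z^n$.
\end{lemma}

\begin{proof}
Take
\[
Q_{\sigma,h^*}(h)=\prod_{i=0}^n\binom{\lambda_i(h)}{\lambda_i(h^*)}.
\]
Its degree is at most $\sum_i\lambda_i(h^*)=k$, and its value at $h^*$ is $1$. At another integer point $h\in\sigma$, the coordinates form a different list of non-negative integers with the same sum. Hence $0\le\lambda_i(h)<\lambda_i(h^*)$ for some $i$, and that factor is zero.
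\end{proof}

\begin{lemma}
\label{lem:convex}
Let $\Sigma$ be a finite family of $k$-cells. There are a function $\Phi:\R^n\to\R$ and affine functions $\ell_\sigma$, for $\sigma\in\Sigma$, such that $\Phi-\ell_\sigma$ is zero on $\sigma$ and strictly positive outside $\sigma$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the finite set of all coordinates of all cells in $\Sigma$. Each $\lambda\in\Lambda$ has the form $\pm h_i+kj$ or $h_i-h_l+kj$, with $j\in\Z$ and $i\ne l$. On any $k$-cell, each $h_i$ and each $h_i-h_l$ stays between two consecutive multiples of $k$. So for each $\sigma\in\Sigma$ there is a sign $s_{\sigma,\lambda}=\pm1$ with $s_{\sigma,\lambda}\lambda\ge0$ on $\sigma$. This sign is $+1$ when $\lambda$ is a coordinate of $\sigma$. Define
\[
\Phi=\sum_{\lambda\in\Lambda}|\lambda|,\qquad
\ell_\sigma=\sum_{\lambda\in\Lambda}s_{\sigma,\lambda}\,\lambda .
\]
Every term $|\lambda|-s_{\sigma,\lambda}\lambda$ is non-negative and vanishes on $\sigma$. At a point outside $\sigma$, some coordinate of $\sigma$ is negative, and its term is strictly positive.
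\end{proof}

\begin{lemma}
\label{lem:interp}
Let $S\subseteq\Z^n$ be a finite non-empty set covered by a finite family $\Sigma$ of $k$-cells. There are points $\zeta_\sigma\in\R^n$, for $\sigma\in\Sigma$, with the following property. If $E(\zeta)=\sum_{h\in S}c_he^{h\cdot\zeta}$ and all its partial derivatives of order at most $k$ vanish at every $\zeta_\sigma$, then $c_h=0$ for all $h\in S$.
\end{lemma}

\begin{proof}
Take $\Phi$ and $\ell_\sigma$ from Lemma~\ref{lem:convex}, and write $\ell_\sigma(h)=w_\sigma\cdot h+\ell_\sigma(0)$. Since $\Phi-\ell_\sigma>0$ outside $\sigma$, one can choose $\tau>0$ so large that
\begin{equation}
\label{eq:tail}
\sum_{h\in S\setminus\sigma}|Q_{\sigma,h^*}(h)|\,e^{-\tau(\Phi(h)-\ell_\sigma(h))}\le\frac12
\end{equation}
for each of the finitely many pairs with $\sigma\in\Sigma$ and $h^*\in S\cap\sigma$. Put $\zeta_\sigma=\tau w_\sigma$. These points depend only on $S$ and $\Sigma$.

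Suppose $E$ satisfies the vanishing conditions, and set $\tilde c_h=c_he^{\tau\Phi(h)}$. Choose $h^*\in S$ that maximises $|\tilde c_h|$, and a cell $\sigma\in\Sigma$ containing it. Let $Q=Q_{\sigma,h^*}$. The differential operator $Q(\partial)$ has order at most $k$ and multiplies $e^{h\cdot\zeta}$ by $Q(h)$. Hence
\[
0=e^{\tau\ell_\sigma(0)}\,\big(Q(\partial)E\big)(\zeta_\sigma)
=\sum_{h\in S}\tilde c_h\,Q(h)\,e^{-\tau(\Phi(h)-\ell_\sigma(h))}.
\]
By Lemmas~\ref{lem:lagrange} and~\ref{lem:convex}, the terms with $h\in\sigma$ sum to $\tilde c_{h^*}$. By Equation~\eqref{eq:tail}, the other terms have total absolute value at most $|\tilde c_{h^*}|/2$. Thus $\tilde c_{h^*}=0$, and by maximality all the coefficients are zero.
\end{proof}

\section{Size of Covering Models}
\label{app:cover}

\begin{lemma}
\label{lem:cover}
Let $R=|D+C_\delta|/|C_\delta|$ and $0<\varepsilon\le1/2$. There is an $r$-fold cover whose number of centres is at most
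\[
R\left((1+5\varepsilon)\,r+\frac{6n}{\varepsilon}\ln\frac{2n}{\varepsilon}\right).
\]
\end{lemma}

\begin{proof}
Put $\alpha=\varepsilon/n$, and let $Y\subseteq D$ be a maximal set whose points are pairwise at least $\alpha\delta/2$ apart. The balls $y+(\alpha/2)C_\delta$ have disjoint interiors and lie in $D+C_\delta$, so $\#Y\le(2n/\varepsilon)^nR$. By maximality, each $x\in D$ is at distance less than $\alpha\delta/2$ from some $y\in Y$. Define
\[
L=n\ln\frac{2n}{\varepsilon}+\ln\frac1\varepsilon,\qquad \mu=r+\sqrt{2rL}+2L .
\]
Expanding the square shows that $(\mu-r)^2\ge2L\mu$.

Draw centres from a Poisson process on $D+C_\delta$ with intensity $\mu/|(1-\alpha)C_\delta|$. The number $Z_y$ of centres in $y+(1-\alpha)C_\delta$ is Poisson with mean $\mu$, so $\Pr(Z_y<r)\le e^{-L}$ by Theorem~\ref{thm:standard}(c). Whenever $Z_y<r$, add $r$ copies of $y$ as further centres. By the triangle inequality, the result is always an $r$-fold cover. Its expected size is at most
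\[
\frac{R\mu}{(1-\alpha)^n}+r\,\#Y\,e^{-L}\ \le\ R\left(\frac{\mu}{1-\varepsilon}+\varepsilon r\right).
\]
Since $\sqrt{2rL}\le\varepsilon r+L/(2\varepsilon)$ and $\varepsilon\le1/2$, one has $\mu\le(1+\varepsilon)r+3L/(2\varepsilon)$. It follows that $\mu/(1-\varepsilon)\le(1+4\varepsilon)r+3L/\varepsilon$. Also $L\le2n\ln(2n/\varepsilon)$. The expected size therefore satisfies the stated bound, and so does the size of some outcome.
\end{proof}

\end{document}
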